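# Optimal Balance for Data Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A testing set is often chosen to resemble the whole dataset, for example by minimizing the energy distance. We ask how close the resemblance should be. In classification, the energy-optimal split makes hold-out tuning of a kernel smoother inconsistent, in every dimension and at every fixed splitting ratio. More generally, with $N$ rows and $d$ predictors, reducing the energy distance by a factor $K$ can add order $K^d/N$ to the risk of the selected model, however the split is made. A simple stratified split attains this order. The same trade-off holds for continuous responses over a broad class of randomized splits.

## 1 Introduction

Splitting a dataset involves two decisions: how many rows to hold out, and which ones. Joseph (2022) answered the first with the ratio $\sqrt p:1$ for a linear model with $p$ parameters. For the second he used SPlit (Joseph and Vakayil, 2022), which builds on support points (Mak and Joseph, 2018) and seeks the testing set closest to the full dataset in energy distance. His derivation treats the two sets as independent, an assumption he considers reasonable for SPlit, and his example uses the resulting testing errors to select a modeling method.

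SPlit, however, looks at the responses. A testing set that reproduces the dataset also reproduces its noise, and may reward a model for fitting that noise. Joseph and Vakayil (2022) checked for bias by simulating polynomial regressions. They found little, and recommended the method for tuning as well as testing. Twinning (Vakayil and Joseph, 2022) pursues the same objective on large datasets, and the approach continues to be advocated (Guo et al., 2026).

Existing theory does not settle whether this is safe. Hold-out selection is nearly as good as the best candidate when the split is random (Györfi et al., 2002, Theorem 7.1), but the proof needs independence. Colasanto et al. (2026) determined how small the energy distance can be, without considering validation. There are warnings in other settings. Martin et al. (2012) observed that designed splits improve testing statistics without improving prediction, and Austin et al. (2024) showed that leave-one-out splits leak information through the label mean. The closest mechanism we know is that of Hart (1991): positively correlated errors make cross-validation undersmooth. Here the errors are independent, and the split itself creates the dependence.

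This article finds the order of the trade-off between the balance of a split and the risk of the model it selects. Section 2 gives the lower bound and its consequences for optimal splits. Section 3 gives a split that attains the bound. The proofs are in the Appendix.

## 2 Optimal Balance

### 2.1 Mathematical Formulation

Let the rows $z_i=(x_i,y_i)$, $i=1,\ldots,N$, be independent draws from $P$. Write $g(x)=E(y|x)$ and $\epsilon=y-g(x)$. We assume throughout that:

- $|y|\le1$ and $E\epsilon^2>0$;
- $x$ lies in a compact convex set $\Omega\subset\mathbb R^d$, on which it has a density $\rho$ bounded above and away from zero;
- $g$ has $d+1$ bounded continuous derivatives on $\Omega$.

A split puts $m$ rows in the testing set and the rest in the training set. It may depend on all the data and may be randomized. We take $\gamma=m/N\le1/2$; any other bound below one only changes constants. Let $P_N$, $P_S$ and $P_T$ be the empirical distributions of the full, training and testing sets, and write $Qf=\int f\,dQ$. The testing error and the excess risk of a predictor $f$ are
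$$\widehat{\mathcal E}(f)=P_T(y-f)^2,\qquad R(f)=P(f-g)^2 .$$

With $\nu=P_T-P_N$, the objective of SPlit and Twinning is the energy distance
$$ED=-\iint\|z-z'\|\,d\nu(z)\,d\nu(z')=c_d\int_{\mathbb R^{d+1}}\frac{|\hat\nu(\omega)|^2}{\|\omega\|^{d+2}}\,d\omega. \tag{1}$$
Here $\hat\nu$ is the Fourier transform and $c_d>0$ is a constant (Székely and Rizzo, 2013). We say that a split has *balance* $K$ if
$$E(ED)\le\frac1{NK}.$$
Random splitting at a fixed ratio gives $E(ED)$ of order $1/N$. Thus $K$ is, up to a constant, the factor gained over random splitting.

### 2.2 Kernel Regression

Consider the Nadaraya–Watson smoother
$$\hat g_h(x)=\frac{\sum_{i\in\text{train}}W_h(x-x_i)\,y_i}{\sum_{i\in\text{train}}W_h(x-x_i)},\qquad W_h(u)=h^{-d}W(u/h).$$
The kernel $W$ is a positive, symmetric density in the Schwartz class. It is maximal at the origin and satisfies $|\partial^\beta W|\le C_\beta W$ for every multi-index $\beta$. A product of logistic densities is an example.

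Let $\mathcal H\subset[N^{-1/d},1]$ be a set of at most $N$ bandwidths that includes all powers of $1/2$ in this interval. Choose $\hat h\in\mathcal H$ to minimize $\widehat{\mathcal E}(\hat g_h)$. The selected model is $\hat g=\hat g_{\hat h}$, and $\hat p=\hat h^{-d}$ measures its effective number of parameters.

We treat three cases.

**(a)** The response takes finitely many values. The split is arbitrary.

**(b)** The response is arbitrary. Given the data, each row enters the testing set with probability $\gamma$, and each pair enters with probability $\pi_{ij}\le\gamma^2$.

**(c)** The joint law of the training and testing sets is invariant under rotations of $\mathbb R^{d+1}$.

Case (b) includes every rule that forms groups of $r=1/\gamma$ rows, in any data-dependent way, and independently draws one testing row at random from each group.

**Proposition 1.** *Let the split have balance $K$, where $K\to\infty$ and $K^d\le N$, and let (a), (b) or (c) hold. Suppose that $K^{d+2}/N\to\infty$ or that $g$ is constant. For every $\alpha>0$ there is a $c>0$, depending only on $\alpha$, $P$ and $W$, such that for all large $N$, with probability at least $1-\alpha$,*
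$$\hat p\ge cK^d,\qquad R(\hat g)\ge c\,\frac{K^d}N,\qquad \widehat{\mathcal E}(\hat g)\le\widehat{\mathcal E}(g)-c\,\frac{K^d}N. \tag{2}$$
*The risk bound also holds if the smoother is refitted on the full data with bandwidth $\hat h$. In contrast, when $K^{d+2}/N\to\infty$,*
$$\min_{h\in\mathcal H}R(\hat g_h)=O_P(N^{-2/(d+2)})=o_P(K^d/N). \tag{3}$$

By (3), the training set is adequate, and the loss comes from the selection. The last inequality in (2) shows why the loss is hard to notice. The testing set prefers the overfitted model even to the true regression function.

The reason is that balance $K$ forces the two sets to agree on smooth local averages over distances larger than $1/K$. For such bandwidths the testing error behaves like a training error, so it favors the smaller ones.

### 2.3 Optimal Splits

Call a split *stable* if exchanging a testing row with a training row never lowers $ED$. Every global minimizer is stable, and so is the output of an exchange algorithm run to convergence.

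Twinning, for $N=rm$, repeatedly removes a seed row together with its $r-1$ nearest remaining rows, and assigns the seed to the testing set. By *randomized Twinning* we mean the version that assigns a uniformly chosen member of each group instead. It satisfies (b).

**Proposition 2.** *Let $D=d+1$; if $y$ takes finitely many values, one may instead take $D=d$. Every stable split satisfies $ED\le Cm^{-1-1/D}$, with $C$ depending only on $P$. If $D\ge2$, randomized Twinning satisfies $E(ED)\le C_rm^{-1-1/D}$.*

The exponent agrees with that of Colasanto et al. (2026) for globally optimal point sets. In practice the columns are standardized first. Outside an event of exponentially small probability, the scale factors are bounded above and away from zero, so by (1) they change $ED$ by a bounded factor. Standardization therefore affects none of our conclusions except those that rely on (c).

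Proposition 2 gives balance of order $\gamma m^{1/D}$. Substituting this into Proposition 1 yields the following.

**Corollary 3.** *Fix $\gamma$ and $\alpha$. Each statement below holds, for some $c>0$ and all large $N$, with probability at least $1-\alpha$.*

1. *If $y$ takes finitely many values and the split is stable, then*
$$\hat p\ge c\gamma^{d+1}N,\qquad R(\hat g)\ge c\gamma^{d+1},$$
*where $c$ does not depend on $\gamma$.*
2. *For any response, randomized Twinning gives $R(\hat g)\ge cN^{-1/(d+1)}$.*
3. *If $P$ is rotation invariant, the minimizer of (1), with ties broken uniformly, gives $R(\hat g)\ge cN^{-1/(d+1)}$.*

For a binary response, the first statement says that the estimated class probabilities do not converge to the true ones. This happens for every binary-response distribution satisfying the assumptions of Section 2.1, and no fixed ratio repairs it. Random splitting is consistent for all of these distributions.

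For a continuous response, $N^{-1/(d+1)}$ is polynomially worse than the rate in (3). An example for the third statement is the density proportional to $(1-\|z\|^2)^{-1/2}$ on the unit ball. There $x$ is uniform on a ball and $g=0$.

### 2.4 An Example

The size of the effect can be computed exactly in a simple case. Let $x$ be uniform on $[0,1]$ and let $y$ be an independent fair coin. Sort each class by $x$ and put every $r$th row in the testing set, using an independent uniform starting position in each class. The testing set then has the right share $\gamma=1/r$ of each class, to within one row, on every interval. Classify each testing row by its nearest training row.

Near a given row, the two classes converge after rescaling to independent unit-rate Poisson processes. Both same-class neighbors of a testing row are training rows, so the distance to the nearer one has limiting density $2e^{-2t}$. The other class has no training row within distance $t$ exactly when it has no row there, or has just one and that one is a testing row. This has limiting probability $e^{-2t}(1+2\gamma t)$. The expected testing accuracy therefore tends to
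$$\int_0^\infty2e^{-4t}(1+2\gamma t)\,dt=\frac12+\frac\gamma4 .$$
An 80:20 split reports 55% accuracy on coin flips, and a 50:50 split reports 62.5%.

## 3 A Practical Strategy

The remedy is to limit the resolution at which the split sees the data. Fix $\gamma=1/r$ with $N=rm$. Suppose that $y$ takes finitely many values, in which case put $D=d$, or that it has a bounded conditional density given $x$, in which case put $D=d+1$. For an integer $1\le K\le N^{1/D}$, the *coarse split* has two steps.

1. Divide a cube containing $\Omega$ into $K^d$ equal subcubes. A *cell* is the product of a subcube with one response value or, for a continuous response, with one of $K$ equal subintervals of $[-1,1]$.
2. Order the cells along a back-and-forth path through adjacent cells, one response value at a time in the finite case. Sort the rows by cell, breaking ties by row number. Cut the list into consecutive groups of $r$, and draw one testing row at random from each group.

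Sampling along such a path is familiar in spatial surveys (Stevens and Olsen, 2004). The guarantee below holds for arbitrary learning methods.

**Proposition 4.** *The coarse split satisfies $E(ED)\le C_r/(NK)$. Let $f_1,\ldots,f_J$ be any predictors with values in $[-1,1]$ fitted on the training set, and let $\hat f$ have the smallest testing error among them. Then*
$$R(\hat f)\le3\min_jR(f_j)+O_P\!\left(\frac{K^d+\log J}{N}\right). \tag{4}$$

The remainder involves $K^d$ even for a continuous response, where there are $K^{d+1}$ cells.

The coarse split satisfies (b). Hence, when $K^{d+2}/N\to\infty$, (2)–(4) show that the tuned smoother has excess risk of exact order $K^d/N$. In particular, Proposition 1 cannot be improved.

In classification this gives a sharp boundary. Every split with $E(ED)=O(N^{-1-1/d})$ makes the tuned smoother inconsistent. Yet for any $a_N\to\infty$, however slowly, there is a coarse split with $E(ED)=O(a_NN^{-1-1/d})$ that makes it consistent.

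The choice of $K$ follows from (4). If the best candidate has about $p$ effective parameters and excess risk of order $p/N$, take
$$K\approx p^{1/d}.$$
This preserves the order of the risk whenever $\log J=O(p)$. By Proposition 1, no balance of larger order has the same guarantee in cases (a) and (b).

## 4 Conclusions

The split that best represents a dataset can be a poor one for choosing a model. Reducing the energy distance by a factor $K$ costs as much as fitting $K^d$ extra parameters. In classification, full optimization makes this number proportional to the sample size.

The results are asymptotic, and we have not estimated their constants, which may be small in high dimensions. The published SPlit and Twinning algorithms are heuristics for minimizing (1). In classification, Proposition 1 applies to them at whatever balance they achieve, but we have not determined that balance. For a continuous response and the exact minimizer, we have proved the bound $N^{-1/(d+1)}$ only under rotation invariance, and the general case remains open.

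## Appendix: Proofs

Write $\langle\xi\rangle=(1+\|\xi\|^2)^{1/2}$. For a signed measure $Q$ on rows and a function $u$ of a row, $uQ$ denotes the measure on $\Omega$ given by $f\mapsto Q(uf)$. Inside convolutions and the norms $|\cdot|_h$ below, $Q$ stands for $1Q$. Positive constants $c$ and $C$ may change from line to line.

### A.1 A consequence of small energy distance

**Lemma.** *In each of the cases (a)–(c), the quantity*
$$B=\sum_{j=0}^1\int_{\mathbb R^d}|\widehat{y^j\nu}(\xi)|^2\langle\xi\rangle^{-d-1}d\xi$$
*satisfies $E(B)\le C\,E(ED)$.*

*Proof.* (a) Let $c_1,\ldots,c_L$ be the response values and put $\nu_l=1_{\{y=c_l\}}\nu$. Then $\hat\nu(\xi,t)=\sum_le^{-itc_l}\hat\nu_l(\xi)$. For $l\ne l'$ the integral of $e^{it(c_l-c_{l'})}$ over any interval is bounded, so
$$\int_{-\tau}^\tau|\hat\nu(\xi,t)|^2dt\ge(2\tau-C)\sum_l|\hat\nu_l(\xi)|^2 .$$
Take $\tau$ to be a large constant times $\langle\xi\rangle$. On this range $\|(\xi,t)\|\le C\langle\xi\rangle$, and (1) gives
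$$\sum_l\int|\hat\nu_l(\xi)|^2\langle\xi\rangle^{-d-1}d\xi\le C\,ED. \tag{5}$$
The claim follows because $y^j\nu=\sum_lc_l^j\nu_l$.

(b) Since $m$ is fixed, $\sum_{j\ne i}(\gamma^2-\pi_{ij})=\gamma(1-\gamma)$. Expanding the square gives the Sen–Yates–Grundy identity (Yates and Grundy, 1953): for any map $\Phi$ into a Hilbert space,
$$E\Big(\Big\|\int\Phi\,d\nu\Big\|^2\,\Big|\,\text{data}\Big)=\frac1{m^2}\sum_{i<j}(\gamma^2-\pi_{ij})\|\Phi(z_i)-\Phi(z_j)\|^2. \tag{6}$$
Both $ED$ and $B$ have the form $\|\int\Phi\,d\nu\|^2$. For $ED$, (1) gives $\|\Phi(z)-\Phi(z')\|^2=2\|z-z'\|$. For $B$, the squared distance is at most
$$C\int\big\{\min(1,\|\xi\|^2\|x-x'\|^2)+|y-y'|^2\big\}\langle\xi\rangle^{-d-1}d\xi\le C\|z-z'\|.$$
The weights in (6) are nonnegative, so the two sums can be compared term by term.

(c) Let $\phi$ be smooth, compactly supported and equal to $y^j$ on $[-1,1]$. Fourier inversion and the Cauchy–Schwarz inequality give $|\widehat{y^j\nu}(\xi)|^2\le C\int|\hat\phi(t)|\,|\hat\nu(\xi,t)|^2dt$. Since $\hat\phi$ decays rapidly, with $\omega=(\xi,t)$ we obtain
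$$E(B)\le C\int E|\hat\nu(\omega)|^2\,\langle t\rangle^{-2}\langle\omega\rangle^{-d-1}d\omega .$$
The function $E|\hat\nu(\omega)|^2$ is radial. The average of $\langle t\rangle^{-2}$ over the sphere of radius $\|\omega\|$ is at most $C/\langle\omega\rangle$. Now apply (1). ∎

### A.2 Proof of Proposition 1

**Norms.** Let $q=d+1$. For $0<h\le1$, a function $f$ and a signed measure $\mu$ on $\Omega$, define
$$\|f\|_{h,k}=\sum_{|\beta|\le q}h^{|\beta|}\|\partial^\beta f\|_{L^k(\Omega)},\qquad\|f\|_h=\|f\|_{h,2},\qquad|\mu|_h=\sup_{\|f\|_h\le1}|\mu f| .$$
The norm $|\mu|_h$ is nonincreasing in $h$. By the product rule, $\|ff'\|_h$ is bounded both by $C\|f\|_{h,\infty}\|f'\|_h$ and by $C\|f\|_{h,4}\|f'\|_{h,4}$.

A convex body admits a single extension operator that is bounded on the Sobolev spaces of all integer orders (Stein, 1970, Chapter VI, Theorem 5). By duality, uniformly in $h\le1$,
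$$|\mu|_h^2\asymp\int|\hat\mu(\xi)|^2\langle h\xi\rangle^{-2q}d\xi. \tag{7}$$
Since $\hat W$ decays rapidly, it follows that $\|W_h*\mu\|_h\le C|\mu|_h$. The same bound holds with $q+1$ derivatives on the left.

**Probability bounds.** Put $s_h=(Nh^d)^{-1/2}$. With maxima over $Q\in\{P_N,P_S,P_T\}$, let
$$U_h=\max_Q\big(|Q-P|_h+|\epsilon Q|_h\big),\qquad V_h=\max_Q\big(|Q-P_N|_h+|\epsilon(Q-P_N)|_h\big).$$
We have $P_S-P_N=-\gamma\nu/(1-\gamma)$, $|\epsilon\nu|_h\le|y\nu|_h+C|\nu|_h$, and $\langle h\xi\rangle^{-2q}\le h^{-d-1}\langle\xi\rangle^{-d-1}$. Hence $V_h^2\le Ch^{-d-1}B$. Also, (7) and $\epsilon P=0$ give $E(|P_N-P|_h^2+|\epsilon P_N|_h^2)\le Cs_h^2$. By the Lemma,
$$E(V_h^2)\le\frac{Cs_h^2}{Kh},\qquad E(U_h^2)\le Cs_h^2\qquad(1/K\le h\le1). \tag{8}$$

An average of $N$ independent copies of a centered variable $\zeta$ has fourth moment at most $3(E\zeta^2)^2/N^2+E\zeta^4/N^3$. Apply this pointwise to the derivatives of the kernel averages. For $h\ge h_*=N^{-1/d}$, the quantity
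$$M_h=\|W_h*(P_N-P)\|_{h,4}+\|W_h*\epsilon P_N\|_{h,4}$$
then satisfies $E(M_h^4)\le Cs_h^4$.

The same moment bound gives $E(W_{h_*}*P_N)^4\le C\,W_{h_*}*P$ pointwise, so $E\|W_{h_*}*P_N\|^4_{L^4(\mathbb R^d)}\le C$. Let $\tilde W(u)=(1+\|u\|)W(u)$. Its logarithm is Lipschitz, so $\tilde W_h\le C\,\tilde W_h*W_{h_*}$ for $h\ge h_*$. By Young's inequality,
$$M=\sup_{h_*\le h\le1}\|\tilde W_h*P_N\|_{L^4(\mathbb R^d)}\quad\text{satisfies}\quad E(M^4)\le C.$$

We also need a fact about quadratic forms. Suppose that $h\to0$, $|G|\le Ch^{-d}$ and $E|G(x_1,x_2)|\le C$. Then
$$\frac1{N^2}\sum_{i,j}\epsilon_i\epsilon_jG(x_i,x_j)=\frac1NE\{\epsilon^2G(x,x)\}+o_P(s_h^2). \tag{9}$$
Indeed, the diagonal part has variance $O(s_h^4/N)$. Since $E(\epsilon|x)=0$, the off-diagonal terms are centered and are uncorrelated for distinct unordered pairs. Their total variance is $O(N^{-2}h^{-d})=O(s_h^4h^d)$.

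Let $a>1$ be a constant to be chosen. Let $h_0$ be the power of $1/2$ in $[a/K,2a/K)$, and set $h_1=ah_0$, $h_2=ah_1$ and $s_j=s_{h_j}$. For large $N$ we have $h_0\in\mathcal H$ and $h_2\le1$. Also $s_0^2\le1/a$. Put $\lambda=0$ if $g$ is constant and $\lambda=1$ otherwise. The hypothesis on $K$ gives $\lambda h_j=o(s_j)$.

By Markov's inequality, with probability at least $1-\alpha/2$,
$$M\le C,\qquad U_{h_j}+M_{h_j}\le Cs_j,\qquad V_{h_j}\le Ca^{-1/2}s_j\qquad(j=0,1,2). \tag{10}$$
We work on this event. The constants in Steps 1–4 may depend on $\alpha$, but not on $a$ or $N$. We take $a$ large first, and then $N$ large.

**Step 1: the fit is smooth.** Let $h\in[h_*,1]$ and $Q\in\{P_S,P_N\}$, so that $Q\le2P_N$. Let $v$ be the smoother fitted to $Q$, minus $g$. Then
$$(W_h*Q)\,v=W_h*\epsilon Q+b,\qquad b(x)=\int W_h(x-x')\{g(x')-g(x)\}\,dQ(x'). \tag{11}$$
The condition $|\partial^\beta W|\le C_\beta W$ and the quotient rule give $\|v\|_{h,\infty}\le C$ for every dataset and split. The same condition gives $h^{|\beta|}|\partial^\beta b|\le C\lambda h\,\tilde W_h*P_N$ for $|\beta|\le q$. Hence $\|b\|_h\le C\lambda h$.

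Let $\rho_h=W_h*P$. Since $\Omega$ is a convex body and $W>0$, we have $\rho_h\ge c$ on $\Omega$, and so $\|1/\rho_h\|_{h,\infty}\le C$. Rearranging (11) gives
$$v=\frac{W_h*\epsilon Q+b-v\,W_h*(Q-P)}{\rho_h},\qquad\text{and hence}\qquad\|v\|_h\le C(U_h+\lambda h). \tag{12}$$
If $K^{d+2}/N\to\infty$, take $h\in\mathcal H$ of order $N^{-1/(d+2)}$. Then (8) and (12) prove (3).

In the next two steps $Q=P_S$, and
$$\Delta_h=\widehat{\mathcal E}(\hat g_h)-\widehat{\mathcal E}(g)=P_T(v^2-2\epsilon v).$$

**Step 2: bandwidth $h_0$ beats the truth.** Take $h=h_0$ and put $\bar v=(W_h*\epsilon P_N)/\rho_h$. By (10) and (12), $\|v\|_h\le Cs_0$ and $\|\bar v\|_{h,4}\le Cs_0$. Interpolation with $\|v\|_{h,\infty}\le C$ gives $\|v\|_{h,4}\le Cs_0^{1/2}\le Ca^{-1/4}$. By (12),
$$\rho_h(v-\bar v)=W_h*\epsilon(P_S-P_N)+b-v\,W_h*(P_S-P_N)-v\,W_h*(P_N-P).$$
Therefore
$$\|v-\bar v\|_h\le C\big(V_h+\lambda h+\|v\|_{h,4}M_h\big)\le Ca^{-1/4}s_0 .$$
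Writing $v^2=v(v-\bar v)+v\bar v$ shows that $\|v^2\|_h\le Ca^{-1/4}s_0$ as well. Now
$$\begin{aligned}\Delta_h={}&\{P\bar v^2-2P_N(\epsilon\bar v)\}+P(v^2-\bar v^2)+(P_T-P)v^2\\&-2P_T\{\epsilon(v-\bar v)\}-2(P_T-P_N)(\epsilon\bar v).\end{aligned}$$
By (10) and the bounds just obtained, each of the last four terms is at most $Ca^{-1/4}s_0^2$ in absolute value.

The first term is a quadratic form as in (9), with
$$G(x,x')=\int_\Omega\frac{W_h(t-x)W_h(t-x')}{\rho_h(t)^2}\,\rho(t)\,dt-\frac{2W_h(x-x')}{\rho_h(x)} .$$
Let $\sigma^2(x)=E(\epsilon^2|x)$. Since $W_h^2\le W(0)h^{-d}W_h$,
$$h^dE\{\epsilon^2G(x,x)\}\le W(0)\int_\Omega\left\{\frac{\rho\;W_h*(\sigma^2\rho)}{\rho_h^2}-\frac{2\sigma^2\rho}{\rho_h}\right\}dx.$$
The functions $W_h*(\sigma^2\rho)$ and $\rho_h$ are bounded and converge in $L^1$ to $\sigma^2\rho$ and $\rho$, and $\rho_h\ge c$ on $\Omega$. So the right side tends to $-\kappa$, where $\kappa=W(0)\int_\Omega\sigma^2dx>0$. For large $a$, outside an event of vanishing probability,
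$$\Delta_{h_0}\le-\kappa s_0^2/2. \tag{13}$$

**Step 3: larger bandwidths lose.** Let $h_1\le h\le1$. Since $U_h\le U_{h_1}$, (12) gives
$$\|v\|_{h_1}\le\|v\|_{L^2}+(h_1/h)\|v\|_h\le\|v\|_{L^2}+Cs_1 .$$
Also $\|v^2\|_{h_1}\le C\|v\|_{h_1}$, because $\|v\|_{h_1,\infty}\le\|v\|_{h,\infty}\le C$. Thus, simultaneously for all these $h$,
$$\begin{aligned}\Delta_h&=Pv^2+(P_T-P)v^2-2P_T(\epsilon v)\\&\ge c\|v\|_{L^2}^2-Cs_1(\|v\|_{L^2}+s_1)\ \ge\ -Cs_1^2=-Ca^{-d}s_0^2 .\end{aligned}$$
For large $a$ this exceeds the right side of (13). Hence $\hat h<h_1$.

**Step 4: smaller bandwidths have large risk.** Let $h_*\le h\le h_1$ and $Q\in\{P_S,P_N\}$. Fix a smooth $\chi\ge0$, compactly supported in the interior of $\Omega$, with $\kappa'=W(0)E\{\chi(x)\epsilon^2\}>0$. Put
$$\psi=\chi\cdot(W_{h_2}*\epsilon P_N).$$
This function does not depend on $h$. By (9), $P_N(\epsilon\psi)=\{\kappa'+o_P(1)\}s_2^2$. By (10) and the bound following (7), $\|\psi\|_{L^4}\le Cs_2$ and $h_2^{|\beta|}\|\partial^\beta\psi\|_{L^2(\mathbb R^d)}\le Cs_2$ for $|\beta|\le q+1$.

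Applying $\|W_h*f-f\|_{L^2}\le Ch\|\nabla f\|_{L^2}$ to the derivatives of $\psi$ gives $\|W_h*\psi-\psi\|_{h_2}\le Cs_2/a$. Since $W$ is symmetric,
$$\begin{aligned}\int\psi\,(W_h*\epsilon Q)\,dx&=P_N(\epsilon\psi)+(Q-P_N)(\epsilon\psi)+Q\{\epsilon(W_h*\psi-\psi)\}\\&\ge\{\kappa'-Ca^{-1/2}+o_P(1)\}\,s_2^2 .\end{aligned}$$
By (11) and Hölder's inequality, the left side is at most
$$\|\psi\|_{L^4}\|W_h*Q\|_{L^4}\|v\|_{L^2}+\|\psi\|_{L^2}\|b\|_{L^2}\le Cs_2\big(\|v\|_{L^2}+\lambda h_2\big).$$
Recall that $\lambda h_2=o(s_2)$. For large $a$, outside an event of vanishing probability, we conclude that $\|v\|_{L^2}\ge cs_2$ for all these $h$ and both choices of $Q$.

Now fix $a$. Then $h_1^{-d}$, $Ns_0^2$ and $Ns_2^2$ are each at least a constant times $K^d$. Steps 3 and 4 give the first two inequalities of (2), including the statement about refitting. The third follows from $\Delta_{\hat h}\le\Delta_{h_0}$ and (13). ∎

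### A.3 Proof of Proposition 2

Let $\varphi(z)=-\int\|z-z'\|\,d\nu(z')$. Exchanging a testing row $z_i$ with a training row $z_j$ changes $ED$ by
$$\frac2m\{\varphi(z_j)-\varphi(z_i)\}+\frac2{m^2}\|z_i-z_j\| .$$
For a stable split, therefore, $\varphi(z_i)-\varphi(z_j)\le\|z_i-z_j\|/m$. Average this over an optimal transport coupling of $P_T$ and $P_S$, and use $\nu=(1-\gamma)(P_T-P_S)$. By Kantorovich duality there is a 1-Lipschitz function $f$ with
$$ED=\nu\varphi\le\nu f/m .$$

Subtract a constant from $f$ and multiply by a fixed cutoff equal to one on the support of $P$. This leaves $\nu f$ unchanged and makes $f$ compactly supported, with bounded Lipschitz constant. Mollify $f$ at scale $\delta\le1$. When $D=d$, do so in $x$ only, separately for each response value.

Mollification changes $\nu f$ by at most $C\delta$. The mollified functions have norm at most $C\delta^{-(D-1)/2}$ in the Sobolev space $H^{(D+1)/2}(\mathbb R^D)$. By (1) when $D=d+1$, and by (5) when $D=d$,
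$$m\,ED\le C\delta+C\delta^{-(D-1)/2}\sqrt{ED}.$$
Thus $ED\le C\delta/m+C\delta^{1-D}/m^2$. Taking $\delta=m^{-1/D}$ proves the first claim.

For any rule that draws one row from each group of $r$, the weights in (6) are $\gamma^2$ within groups and zero between groups. Hence
$$E(ED\mid\text{data})\le m^{-2}\sum_{\text{groups}}\operatorname{diam}(\text{group}). \tag{14}$$
For Twinning, let $\tau_i$ be the largest distance from the $i$th seed to a member of its group. For $t$ below the diameter of the support of $P$, cover that support by $Ct^{-D}$ sets of diameter at most $t$. None of these sets contains $r$ seeds with $\tau_i>t$, because the earliest of them would have had $r-1$ remaining rows within distance $t$. Therefore, for $D\ge2$,
$$\sum_i\tau_i\le\int_0^\infty\min(m,Crt^{-D})\,dt\le C_rm^{1-1/D},$$
and (14) proves the second claim. ∎

### A.4 Proof of Proposition 4

Constants here may depend on $r$. The path through the cell centers has length at most $CK^{D-1}$. The diameter of a group is at most $C/K$ plus the length of the path between its first and last cells, and these pieces of the path do not overlap. The diameters therefore sum to at most $C(m/K+K^{D-1})\le CN/K$. Now (14) gives the energy bound.

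The split depends on the data only through the cell labels. Condition on the labels, the split and the training rows. The testing rows are then independent, and their average distribution is
$$\tilde P=\sum_AP_T(A)\,P(\cdot\,|A),$$
where $A$ ranges over the cells of positive probability.

For $k=0,1$, the measure $\epsilon^k(\tilde P-P)$ on $\Omega$ has a density with respect to the law of $x$, namely
$$w_k(x)=(P_T-P)\,t_{k,x},\qquad t_{k,x}(z)=\sum_A1_A(z)\,\frac{E(\epsilon^k1_A|x)}{P(A)} .$$
For a fixed function $t$, the average $P_Tt$ has mean $P_Nt$ and variance at most $P_Nt^2/m$ given the data. Hence $E\{(P_T-P)t\}^2\le2Pt^2/m$. Put $Z^2=Pw_0^2+Pw_1^2$. Then
$$E(Z^2)\le\frac Cm\sum_A\frac{E\{P(A|x)^2\}}{P(A)}\le\frac Cm\sum_A\sup_xP(A|x)\le\frac{CK^d}m. \tag{15}$$
For the last step, the finite case has $O(K^d)$ cells. The continuous case has $K^{d+1}$ cells, each with $P(A|x)\le C/K$.

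Let $v_j=f_j-g$, $R_j=R(f_j)$ and $\ell_j=(y-f_j)^2-\epsilon^2=v_j^2-2\epsilon v_j$. Then $|v_j|\le2$ and $|\ell_j|\le4\min(1,|v_j|)$. The Cauchy–Schwarz inequality gives $|\tilde Pv_j^2-R_j|\le2Z\sqrt{R_j}$ and $|\tilde P(\epsilon v_j)|\le Z\sqrt{R_j}$. Consequently
$$|\tilde P\ell_j-R_j|\le4Z\sqrt{R_j},\qquad\tilde P\ell_j^2\le32(R_j+Z^2).$$

Put $\eta=\log(2J/\alpha)/m$. Apply Bernstein's inequality conditionally and take a union bound. With probability at least $1-\alpha$, for all $j$,
$$|P_T\ell_j-R_j|\le4Z\sqrt{R_j}+C\sqrt{(R_j+Z^2)\eta}+C\eta\le\tfrac12R_j+C(Z^2+\eta).$$
Since $\hat f$ minimizes $P_T\ell_j$, it follows that $R(\hat f)\le3\min_jR_j+C(Z^2+\eta)$. Together with (15), this proves (4). ∎
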